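# Sharp error estimates of the streamline diffusion method for constrained optimal control of convection dominated transport in a duct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how control constraints limit the accuracy of the streamline diffusion method of degree $k$. We consider a tracking problem with smooth data in a duct, weakly imposed Dirichlet conditions, quasi-uniform meshes and diffusion $\varepsilon\le h^2$. Up to an $O(\varepsilon^{1/2})$ contribution of the boundary layers and the error of the control space, the order without constraints is at least $k+1/2$. With box constraints, the free boundary sends singularities along the streamlines. We prove that the limit solution for $\varepsilon=0$ is always a difference of convex functions, and deduce the order $3(2k+1)/(4k+4)$, which is $9/8$ for linear elements. For almost every target in a two-parameter family, the limit state and co-state lie in $H^\sigma$ for all $\sigma<2$. Every order below $(2k+1)/(k+1)$ then holds if $k\le3$ or if the mesh faces are transversal to the flow. For the constraint $u\ge0$, undiscretized controls, transversal meshes and sufficiently small $\varepsilon$, both exponents are sharp. The first is attained by smooth data. The second cannot be exceeded for almost every target whose active set has an island, in the control error if $k\ge2$ and in the streamline diffusion norm if $k=1$.

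## 1. Introduction

Optimal control problems for convection dominated equations occur, for example, when sources of heat or of a pollutant are to be regulated in a flow. Their finite element approximation has been studied for more than twenty years, see, e.g., [1, 2, 5, 7, 9, 13, 21]. In practice the control is usually subject to pointwise bounds.

We study the problem

$$\min_{u\in K}\Big\{\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\Big\} \tag{1.1}$$

subject to

$$-\varepsilon\Delta y+b\cdot\nabla y+ay=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\qquad \partial_ny=0\ \text{ on }\partial\Omega\setminus\Gamma. \tag{1.2}$$

Here $\Omega\subset\mathbb R^d$ is a duct, $\Gamma$ consists of its inlet and outlet, and $K=\{v\in L^2(\Omega):u_a\le v\le u_b\}$. The precise assumptions are given in Section 2.

A standard stabilization of (1.2) is the streamline diffusion method [4, 11]. Collis and Heinkenschloss [5] analyzed it for unconstrained control problems. Yan and Zhou [21] treated the constraint $u\ge0$ with linear elements and obtained the bound $C(h_U+h^{3/2}+h\varepsilon^{1/2})$, where $h_U$ is the size of the control mesh. Bounds of order $3/2$ for other stabilizations are proved in [1, 9]. All these constants contain second or higher derivatives of the exact solution, which depend on $\varepsilon$. This is still so in recent work such as [2]. The effect of layers is analyzed in [7, 13] for unconstrained problems, and in [19] on layer-adapted meshes in one dimension. To our knowledge, the order that holds for constrained problems in several dimensions, with constants depending only on the data, has not been determined.

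In this paper we determine it for the duct. There the unconstrained limit solution is smooth, so any loss of regularity is due to the constraints. Set

$$\gamma=\frac{2k+1}{2k+2}.$$

For smooth data, quasi-uniform meshes, weakly imposed boundary conditions and $\varepsilon\le h^2$, we bound the $L^2$ errors by $C(h^r+h_U+\varepsilon^{1/2})$ with the following exponents.

| | $k=1$ | $k=2$ | $k=3$ | general $k$ |
|---|---|---|---|---|
| no constraints | $3/2$ | $5/2$ | $7/2$ | $k+1/2$ |
| box constraints, all data | $9/8$ | $5/4$ | $21/16$ | $3\gamma/2$ |
| box constraints, almost every target: any $r$ below | $3/2$ | $5/3$ | $7/4$ | $2\gamma$ |

For $k\ge4$ the last row requires mesh faces transversal to the flow. On such meshes, and for $u\ge0$, the last two rows are sharp in the sense of Theorem 5.2. Thus an estimate of order $3/2$ for linear elements cannot hold for all smooth data as $\varepsilon\to0$. Moreover, for almost every target whose active set has an island, no polynomial degree gives second order.

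There are three difficulties. First, the limit equation does not smooth across streamlines, so regularity cannot be gained by a bootstrap argument. It becomes a question about the dependence of a one-dimensional control problem on a parameter. Sensitivity theory gives Lipschitz continuity and directional differentiability [14], and differentiability under assumptions on the switching points [15]. We control second differences, with no such assumptions, by combining shooting with the calculus of delta-convex functions [6, 20].

Second, the solution does not depend smoothly on the data, so the usual transversality theorems do not describe the generic case. We use a second moment estimate and a Morse–Sard theorem for delta-convex functions [17]. The use of a monotone family of data is familiar from the obstacle problem [16].

Third, the lower bounds concern unstructured meshes. The crosswind scale $h^\gamma$ is known from [12] for $k=1$, and the corresponding Besov exponents from the Fourier analysis of difference schemes [3]. The lower bounds in [22] use specially constructed meshes. We prove instead that on every transversal mesh the streamline diffusion norm controls smoothness in all directions at the scale $h^\gamma$.

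The paper is organized as follows. Section 2 presents the scheme, and Section 3 the regularity theory. Upper and lower error estimates are derived in Sections 4 and 5. Section 6 gives three examples, and Section 7 discusses what remains open.

## 2. The streamline diffusion finite element scheme

Let $\Omega=(0,1)\times G$, where $G\subset\mathbb R^{d-1}$, $d\ge2$, is a bounded open convex polytope. Let $\Gamma_i=\{i\}\times G$ and $\Gamma=\Gamma_0\cup\Gamma_1$. The data $b,a,f,y_d$ are restrictions of $C^\infty$ functions, and

$$b_1>0\ \text{ and }\ a-\tfrac12\operatorname{div}b>0\ \text{ on }\bar\Omega,\qquad b\cdot n=0\ \text{ on }(0,1)\times\partial G. \tag{2.1}$$

The numbers $\alpha>0$ and $-\infty\le u_a<u_b\le\infty$ are fixed, and $\Pi$ is the projection of $\mathbb R$ onto $[u_a,u_b]$. These assumptions hold throughout. We write $\|\cdot\|$ and $\|\cdot\|_m$ for the norms of $L^2$ and $H^m$. The positive constants $c,C$ may depend on the data, $\alpha$, $k$ and the constants of the discretization, but not on $\varepsilon$, $h$ or $h_U$.

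Set $L=b\cdot\nabla+a$ and $L^*=-b\cdot\nabla+a^*$, where $a^*=a-\operatorname{div}b$. Let $S_\varepsilon$ be the solution operator of (1.2) on $L^2(\Omega)$. The solution of (1.1)–(1.2) is characterized by

$$y^\varepsilon=S_\varepsilon(f+u^\varepsilon),\qquad p^\varepsilon=S_\varepsilon^*(y^\varepsilon-y_d),\qquad u^\varepsilon=\Pi(-p^\varepsilon/\alpha).$$

For $\varepsilon=0$ these symbols denote the *limit solution* $(y,p,u)$, defined by

$$Ly=f+u,\quad y|_{\Gamma_0}=0,\qquad L^*p=y-y_d,\quad p|_{\Gamma_1}=0,\qquad u=\Pi(-p/\alpha). \tag{2.2}$$

Let $\psi$ solve $L\psi=0$, $\psi|_{\Gamma_0}=1$. A statement holds *for almost every target* if, for any given data, it holds for almost all $\tau=(\tau_0,\tau_1)\in\mathbb R^2$ when $y_d$ is replaced by

$$y_d+(\tau_0+\tau_1x_1)\psi. \tag{2.3}$$

Next we describe the discretization. Let $T^h$ be a shape-regular, quasi-uniform family of simplicial meshes of $\Omega$. We call it *transversal* if $|b\cdot n_F|\ge c$ on all interior faces $F$. Let $V^h$ be the continuous piecewise polynomials of degree $k\ge1$, without boundary conditions.

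The control space $U^h$ consists of the piecewise constants on a mesh of size $h_U$. We also allow $U^h=L^2(\Omega)$ with $h_U=0$, as in [8]. Set $K^h=K\cap U^h$.

Let $\delta$ be piecewise constant with $ch\le\delta\le Ch$, and define

$$\begin{aligned}
B^s(v,w)&=(Lv,w+\delta b\cdot\nabla w)+(b_1v,w)_{\Gamma_0},\\
B^a(v,w)&=(L^*v,w-\delta b\cdot\nabla w)+(b_1v,w)_{\Gamma_1},\\
d_h(v,w)&=(\nabla v,\nabla w)-(\partial_nv,w)_\Gamma-(v,\partial_nw)_\Gamma+\beta h^{-1}(v,w)_\Gamma,\\
A^{s}(v,w)&=B^{s}(v,w)+\varepsilon d_h(v,w)-\varepsilon\textstyle\sum_T(\delta\Delta v,b\cdot\nabla w)_T,\\
A^{a}(v,w)&=B^{a}(v,w)+\varepsilon d_h(v,w)+\varepsilon\textstyle\sum_T(\delta\Delta v,b\cdot\nabla w)_T.
\end{aligned}$$

The constant $\beta$ is so large that the Nitsche form $d_h$ is nonnegative on $V^h$. The scheme seeks $(y_h,p_h,u_h)\in V^h\times V^h\times K^h$ with

$$\begin{aligned}
A^s(y_h,w)&=(f+u_h,w+\delta b\cdot\nabla w)&&\forall w\in V^h,\\
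A^a(p_h,w)&=(y_h-y_d,w-\delta b\cdot\nabla w)&&\forall w\in V^h,\\
(\alpha u_h+p_h,v-u_h)&\ge0&&\forall v\in K^h.
\end{aligned}\tag{2.4}$$

This is the scheme of [21], with arbitrary degree and with weak boundary conditions. Strongly imposed conditions would produce a first-order pollution from the boundary layers [7]. We use the notation

$$\|v\|_{SD}^2=\|v\|^2+h\|b\cdot\nabla v\|^2+\|v\|_\Gamma^2,\qquad \ell=h^\gamma,$$

so that $\ell^{k+1}=h^{k+1/2}$.

Finally, let $\Delta_z^m$ be the centered difference of order $m$ with step $z$. On a bounded convex domain $D$, let $\omega_m(v,\rho)_D$ be the supremum over $|z|\le\rho$ of the $L^2$ norm of $\Delta_z^mv$, taken over the points whose stencil lies in $D$. By [10], for $0<\rho\le1$,

$$\mathcal K^m_D(v,\rho):=\inf_{g\in H^m(D)}\big(\|v-g\|_D+\rho^m\|g\|_{m,D}\big)\asymp\omega_m(v,\rho)_D+\rho^m\|v\|_D. \tag{2.5}$$

We abbreviate $\mathcal K_D=\mathcal K_D^{k+1}$.

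## 3. Regularity of the limit solution

Extend the data smoothly to $\mathbb R^d$, with $b_1>0$ and with $b$ constant outside a compact set. Define flow coordinates by $\partial_tX=b(X)/b_1(X)$, $X(0,s)=(0,s)$. Then $X$ is a diffeomorphism of $\mathbb R^d$, and by (2.1) it maps $Q=(0,1)\times G$ onto $\Omega$. We identify $v$ with $v\circ X$, so that $b\cdot\nabla=b_1\partial_t$. Put

$$E=\exp\int_0^t\frac a{b_1},\qquad E^*=\exp\Big(-\int_0^t\frac{a^*}{b_1}\Big),\qquad\mu=\frac{E^*}{b_1E},\qquad Y=Ey,\qquad P=E^*p.$$

Since $\psi=1/E$, system (2.2) with the target (2.3) becomes, on each streamline,

$$\begin{aligned}
Y'&=\frac E{b_1}\Big(f+\Pi\Big(-\frac P{\alpha E^*}\Big)\Big),& Y(0)&=0,\\
P'&=-\mu(Y-Ey_d-\tau_0-\tau_1t),& P(1)&=0.
\end{aligned}\tag{3.1}$$

The function $\Pi$ is nondecreasing and 1-Lipschitz. Hence the difference of two solutions on the same streamline, with different $f$, $y_d$ or $\tau$, satisfies a linear system

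$$Y'+qP=r_1,\qquad P'+\mu Y=r_2,\qquad Y(0)=P(1)=0, \tag{3.2}$$

with a measurable coefficient $0\le q\le C$. In this section, constants are uniform for $s$ and $\tau$ in bounded sets.

**Lemma 3.1.** *Problem (3.2) has a unique solution. Uniformly in $q$, it has the following properties.*

*(i) $\|Y\|_{W^{1,1}(0,1)}+\|P\|_{W^{1,1}(0,1)}\le C(\|r_1\|_{L^1}+\|r_2\|_{L^1})$.*

*(ii) If $r_1\ge0$ and $r_2=0$, then $P(t)\ge c(1-t)\int_0^1(1-t')r_1(t')\,dt'$.*

*(iii) Let $r_1=0$, $r_2=\mu(\tau_0+\tau_1t)$ and $A(t)=P(t)/(1-t)$. For $t\ne t'$ in $[0,1)$,*

$$|\tau|\le C\Big(|A(t)|+\frac{|A(t)-A(t')|}{|t-t'|}\Big). \tag{3.3}$$

*If $\tau_1=0\ne\tau_0$, then $c\le-A(t)/\tau_0\le C$.*

*Proof.* Let $\varphi_0,\varphi_1$ solve $(\varphi'/\mu)'=q\varphi$ with

$$\varphi_0(0)=1,\quad\varphi_0'(0)=0,\qquad\varphi_1(1)=0,\quad\varphi_1'(1)=-\mu(1).$$

Since $q\ge0$, we have $1\le\varphi_0\le C$ and $1\le-\varphi_1'/\mu\le C$. As $\varphi_1'$ is Lipschitz, the function $\vartheta=\varphi_1/(1-t)$ is Lipschitz, and $c\le\vartheta\le C$.

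To obtain (i) and unique solvability, solve the initial value problem with $Y(0)=P(0)=0$ and apply Gronwall's lemma. Then add the unique multiple of $(-\varphi_0'/\mu,\varphi_0)$ that gives $P(1)=0$.

In case (ii), $-(P'/\mu)'+qP=r_1$ and $P'(0)=P(1)=0$. The Green function is $\varphi_0(\min(t,t'))\varphi_1(\max(t,t'))/\varphi_0(1)$, which is at least $c(1-t)(1-t')$.

In case (iii), $(P'/\mu)'=qP+\tau_1$ and $P'(0)=\mu(0)\tau_0$. Thus $P=\lambda\varphi_1+\tau_1\varphi_2$, where $(\varphi_2'/\mu)'=q\varphi_2+1$ and $\varphi_2(1)=\varphi_2'(1)=0$. Differentiating the Wronskian gives

$$\Big(\frac{\varphi_2}{\varphi_1}\Big)'=-\frac{\mu}{\varphi_1^2}\int_t^1\varphi_1\in[-C,-c].$$

Since $A/\vartheta=\lambda+\tau_1\varphi_2/\varphi_1$, it follows that

$$|\tau_1||t-t'|\le C\big(|A(t)-A(t')|+|A(t)||t-t'|\big).$$

Moreover $|\lambda|\le C(|A(t)|+|\tau_1|)$ and $|\tau_0|\le C(|\lambda|+|\tau_1|)$. This proves (3.3). If $\tau_1=0$, then $A=\lambda\vartheta$ and $\tau_0=\lambda\varphi_1'(0)/\mu(0)$, which gives the last assertion. ∎

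A function is *delta-convex* (DC) if it is a difference of two convex functions. A mapping is DC if its components are. We use the following known facts, see also [18, Section 2].

* **(D1)** Smooth functions are locally DC. Sums, products and compositions of locally DC mappings are locally DC. A locally DC function on $\mathbb R^n$ is DC [6].
* **(D2)** Let $O\subset\mathbb R^n$ be open and let $\Xi:\mathbb R\times O\to\mathbb R$ be locally DC. Suppose that $|\Xi(\lambda,x)-\Xi(\lambda',x)|\ge c|\lambda-\lambda'|$, locally uniformly in $x$. If $\Xi(\lambda(x),x)=0$ on $O$, then $\lambda$ is locally DC [20].
* **(D3)** Let $\Theta$ be locally DC on an open subset of $\mathbb R^2$. The values of $\Theta$ at the points where it is differentiable with zero gradient form a null set [17].

**Lemma 3.2.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be locally DC, and suppose that all solutions of $Z'=\Phi(Z)$ exist on $[0,1]$. Then $Z(0)\mapsto Z(1)$ is locally DC.*

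*Proof.* The trajectories starting in a given ball stay in a larger ball. There, by (D1), we can find a convex Lipschitz function $\phi$ with $|\Delta_z^2\Phi|\le\Delta_z^2\phi$ for all $z$.

Let $Z,Z^\pm$ start at $x,x\pm z$. Apply this inequality at the midpoint of $Z^+$ and $Z^-$, whose distance from $Z$ is $|\Delta_z^2Z|/2$. With differences now taken in the initial value, we get

$$|\Delta_z^2(\Phi\circ Z)|\le\Delta_z^2(\phi\circ Z)+C|\Delta_z^2Z|.$$

The function $W(\theta)=\int_0^\theta|\Delta_z^2(\Phi\circ Z)|$ dominates $|\Delta_z^2Z(\theta)|$. Hence $W'\le\Delta_z^2(\phi\circ Z)+CW$, and

$$|\Delta_z^2Z(1)|\le\Delta_z^2\Psi,\qquad\Psi(x)=\int_0^1e^{C(1-\theta)}\phi(Z(\theta))\,d\theta.$$

Thus $\Psi$ and $\Psi+Z_i(1)$ are continuous and midpoint convex, and therefore convex. ∎

**Theorem 3.3.** *Problem (3.1) has a unique solution for each $(s,\tau)$, and this solution is a DC function of $(t,s,\tau)$. Each of the functions $v=y,\ p,\ u,\ b\cdot\nabla y,\ b\cdot\nabla p$ is the restriction to $\Omega$ of a DC function on $\mathbb R^d$. It is Lipschitz on $\Omega$, and*

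$$\mathcal K_\Omega^m(v,\rho)\le C\rho^{3/2}\qquad(m\ge2,\ 0<\rho\le1). \tag{3.4}$$

*Proof.* Solve the differential equations in (3.1) with $Y(0)=0$ and $P(0)=\lambda$. The solution exists for all $t$, and the right-hand sides are locally DC by (D1). Adjoin $t$, $s$, $\tau$ and a constant $\bar t$ to the unknowns, and multiply the vector field by $\bar t$. Lemma 3.2 then shows that $(Y,P)(\bar t)$ is locally DC in $(\bar t,\lambda,s,\tau)$.

Let $\Xi(\lambda,s,\tau)=P(1)$. Each difference quotient of $\Xi$ in $\lambda$ equals $\varphi_0(1)\ge1$ for some $q\ge0$. So $\Xi$ has a unique zero $\lambda(s,\tau)$, which is locally DC by (D2). All the DC statements now follow from (D1) and (2.2).

If $\phi$ is convex and Lipschitz on $\Omega$, then $0\le\Delta_z^2\phi\le C|z|$. Integration along lines parallel to $z$ gives $\int\Delta_z^2\phi\le C|z|^2$. Hence $\omega_2(\phi,\rho)_\Omega\le C\rho^{3/2}$, and (3.4) follows from $\omega_m\le2^{m-2}\omega_2$ and (2.5). ∎

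To go further we examine second differences in $s$. Let $z\in\mathbb R^{d-1}$, $|z|\le1/2$, $v=-p/\alpha$ and $v^\pm=v(t,s\pm z)$. Let $\chi(t,s)$ be the indicator function of $\{u_a\le v\le u_b\}$, and put

$$\zeta_z(t,s)=\sum_\pm\big(\Pi(v^\pm)-\Pi(v)-\chi\,(v^\pm-v)\big).$$

Since $\partial_tp$ is Lipschitz and $p(1,\cdot)=0$, we have $|v^\pm-v|\le C_0|z|(1-t)$. Define

$$I_z(s)=\{t\in(0,1):\operatorname{dist}(v(t,s),\{u_a,u_b\})\le C_0|z|(1-t)\}.$$

Then $|\zeta_z|\le C|z|$, and $\zeta_z(\cdot,s)$ vanishes outside $I_z(s)$. If $K=\{v\ge0\}$, then $\Pi$ is convex, and

$$\zeta_z\ge0,\qquad\alpha\zeta_z(t,s)=\sum_\pm\max\{p(t,s\pm z),0\}\quad\text{where }p(t,s)\le0. \tag{3.5}$$

**Lemma 3.4.** *We have*

$$\|\Delta_z^2Y(\cdot,s)\|_{W^{1,1}}+\|\Delta_z^2P(\cdot,s)\|_{W^{1,1}}\le C\big(|z|^2+|z|\,|I_z(s)|\big). \tag{3.6}$$

*If $K=\{v\ge0\}$, then also*

$$\Delta_z^2p(t,s)\ge c(1-t)\int_0^1(1-t')\zeta_z(t',s)\,dt'-C|z|^2. \tag{3.7}$$

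*Proof.* For smooth $g$ and Lipschitz $w$, we have $\Delta_z^2(gw)=g\Delta_z^2w+O(|z|^2)$. Also $\Delta_z^2u=-\chi\Delta_z^2p/\alpha+\zeta_z$. Thus $(\Delta_z^2Y,\Delta_z^2P)$ solves (3.2) with

$$q=\frac{E\chi}{\alpha b_1E^*},\qquad r_1=\frac E{b_1}\zeta_z+O(|z|^2),\qquad r_2=O(|z|^2).$$

Apply Lemma 3.1(i) and (ii). ∎

The generic regularity is anisotropic. To state it, let $\Lambda_t$ and $\Lambda_s$ be the positive self-adjoint operators in $L^2(0,1)$ and $L^2(G)$ defined by $\|\Lambda^{k+2}v\|=\|v\|_{k+2}$. By interpolation, the domain of $\Lambda^r$ is $H^r$ for $0\le r\le k+2$.

Let $\eta_i,\xi_j\ge1$ be their eigenvalues. Let $Y_{ij}$ be the coefficients of $Y\in L^2(Q)$ in the orthonormal product basis of eigenfunctions. For a function $F(\eta,\xi)$ we write

$$\|FY\|^2=\sum_{i,j}F(\eta_i,\xi_j)^2\,Y_{ij}^2,\qquad M=\max(\eta,\xi).$$

Then $\|M^rY\|\asymp\|Y\|_{r,Q}$ for $0\le r\le k+2$, and $\|\eta Y\|\asymp\|Y\|+\|\partial_tY\|$.

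**Theorem 3.5.** *For almost every target and every $\sigma\in[1,2)$ there is $\kappa\in(1/2,1)$ such that*

$$\|\eta^\kappa M^\sigma Y\|+\|\eta^\kappa M^\sigma P\|<\infty. \tag{3.8}$$

*In particular, $y,p\in H^\sigma(\Omega)$ for all $\sigma<2$.*

*Proof.* Fix $s$ and $t\ne t'$ in $(0,1)$, and regard $A=P(t,s)/(1-t)$ and $A'=P(t',s)/(1-t')$ as functions of $\tau$. Apply (3.3) to the difference of two solutions. It shows that

$$\tau\mapsto\Big(A,\frac{A-A'}{t-t'}\Big)$$

is injective and has a uniformly Lipschitz inverse.

If $t,t'\in I_z(s)$, then each of $A,A'$ lies in one of at most two intervals of length $C|z|$, which do not depend on $\tau$. The image point therefore lies in at most four parallelograms of area $C|z|^2/|t-t'|$. So for every disc $B\subset\mathbb R^2$,

$$\int_B|I_z(s)|^2\,d\tau\le C\int_0^1\!\!\int_0^1\min\Big\{1,\frac{|z|^2}{|t-t'|}\Big\}dt\,dt'\le C|z|^2\log\frac1{|z|}.$$

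Let $g(s)$ be a smooth cutoff function equal to one on $G$, and let $0<\iota<1/2$. By (3.6) and the embedding $W^{1,1}(0,1)\subset H^{1/2-\iota}(0,1)$,

$$\int_B\int_{|z|<1/2}\int_{\mathbb R^{d-1}}\frac{\|\Delta_z^2(gY)(\cdot,s)\|^2_{H^{1/2-\iota}}}{|z|^{2(2-\iota)+d-1}}\,ds\,dz\,d\tau<\infty.$$

The characterization of Sobolev spaces by second differences gives $\|\eta^{1/2-\iota}\xi^{2-\iota}Y\|<\infty$ for almost all $\tau$. A countable union of null sets serves for all $\iota$ and $B$.

By Theorem 3.3, $\partial_tY\in H^{3/2-\iota}(Q)$, so also $\|\eta^{5/2-\iota}Y\|<\infty$. For $\iota=(2-\sigma)/3$ and $\kappa=1/2+\iota$ we have

$$\eta^\kappa M^\sigma\le\eta^{1/2-\iota}\xi^{2-\iota}+\eta^{5/2-\iota}.$$

This proves (3.8) for $Y$. The proof for $P$ is the same. ∎

Let now $K=\{v\ge0\}$, so that the constraint is inactive where $p<0$. We say that the active set has an *island* if there is an open set $O$ with $\bar O\subset\Omega$ such that $p<0$ on $\partial O$ and $p>0$ at some point of $O$.

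**Theorem 3.6.** *Let $K=\{v\ge0\}$. For almost every target the following holds: if the active set has an island, then $p\notin H^2(D)$ for some ball $D$ with $\bar D\subset\Omega\cap\{p<0\}$.*

*Proof.* Write $s=(s_1,s')$, where $s'$ is absent if $d=2$. For fixed $(s',\tau)$, call $(t,s_1)\in(0,1)\times\mathbb R$ a *stationary zero* if $p$ vanishes there and is differentiable in $(t,s_1)$ with zero gradient.

Fix $s'$ and $\tau_1$. By Lemma 3.1(iii), $p$ decreases in $\tau_0$ at a rate at least $c(1-t)$. Hence the equation $p=0$ defines $\tau_0=\Theta(t,s_1)$, and $\Theta$ is locally DC by (D2). Locally $|\Theta-\tau_0|\le C|p|$. So at a stationary zero $\Theta$ has zero gradient and the value $\tau_0$. By (D3), stationary zeros exist only for a null set of $\tau_0$.

The set of $(s',\tau)$ admitting a stationary zero is a projection of a Borel set, and is therefore Lebesgue measurable. By Fubini's theorem, for almost all $\tau$ there is no stationary zero for almost all $s'$.

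Take such a $\tau$, with an island $O$, and suppose that $p\in H^2_{\rm loc}(\Omega\cap\{p<0\})$. We can then choose $s'$ with three properties:

* the corresponding slice of $O$ contains a point with $p>0$;
* there is no stationary zero;
* for almost all $t$, the function $s_1\mapsto p(t,s_1)$ is locally in $H^2$ on its section of $\Omega\cap\{p<0\}$.

In this slice, let $(t_0,s_0)$ maximize $s_1$ over the compact set $O\cap\{p\ge0\}$. Then $p(t,s_0)\le0$ for $t$ near $t_0$, and $p(t_0,s_0)=\partial_tp(t_0,s_0)=0$. Since $\partial_tp$ is Lipschitz,

$$p(t,s_1)=p(t_0,s_1)+O\big(|t-t_0|^2+|t-t_0||s_1-s_0|\big). \tag{3.9}$$

The line $s_1=s_0$ meets $\partial O$. Hence there is $t_1\in(0,1)$ such that $p(t_1,\cdot)$ is in $H^2$ near $s_0$. For steps $z\downarrow0$ in the direction $s_1$, the Cauchy–Schwarz inequality gives $\Delta_z^2p(t_1,s_0)=o(z^{3/2})$. By (3.7),

$$\int_0^1(1-t)\zeta_z(t,s_0)\,dt=o(z^{3/2}). \tag{3.10}$$

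Put $p_\pm=p(t_0,s_0\pm z)$. Suppose that $\max(p_+,p_-)\ge\theta z$ along a sequence $z\to0$, with $\theta>0$. By (3.5) and (3.9), $\alpha\zeta_z(t,s_0)\ge\theta z/2$ for $|t-t_0|\le c\sqrt{\theta z}$ and small $z$. This contradicts (3.10). Thus $\max(p_+,p_-,0)=o(z)$.

On the other hand, (3.7) gives $p_++p_-\ge-Cz^2$. Hence $p_\pm=o(z)$. By (3.9), $(t_0,s_0)$ is a stationary zero, which is a contradiction. ∎

## 4. A priori error estimates

We compare both the solution for $\varepsilon>0$ and the discrete solution with the limit solution. The first lemma is the usual monotonicity argument, cf. [9, 21].

**Lemma 4.1.** *Let $S,S'$ be linear operators on $L^2(\Omega)$ with norms at most $C$ and with $(S'Sv,v)\ge-\frac\alpha2\|v\|^2$. There is a unique $\tilde u\in K^h$ such that $\tilde p=S'(S(f+\tilde u)-y_d)$ satisfies $(\alpha\tilde u+\tilde p,v-\tilde u)\ge0$ for all $v\in K^h$. Moreover,*

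$$\|u-\tilde u\|\le C\big(h_U+\|y-SLy\|+\|p-S'L^*p\|\big).$$

*Proof.* The operator $\alpha+S'S$ is bounded and coercive, so the variational inequality has a unique solution. Let $\hat p=S'(S(f+u)-y_d)$, and let $\pi$ be the orthogonal projection onto $U^h$. Since $\tilde u\in K$ and $\pi u\in K^h$, the two variational inequalities give

$$\tfrac\alpha2\|u-\tilde u\|^2\le(\alpha(u-\tilde u)+\hat p-\tilde p,u-\tilde u)\le(\hat p-p,u-\tilde u)+(\tilde p-\pi p,\pi u-u).$$

As $u$ and $p$ are Lipschitz, the last term is at most $Ch_U(h_U+\|p-\hat p\|+\|u-\tilde u\|)$. Finally, $\|p-\hat p\|\le\|p-S'L^*p\|+C\|y-SLy\|$. ∎

**Lemma 4.2.** *For $0<\varepsilon\le1$,*

$$\|u^\varepsilon-u\|+\|y^\varepsilon-y\|+\|p^\varepsilon-p\|\le C\varepsilon^{1/2}.$$

*Proof.* The function $e=S_\varepsilon Ly-y$ satisfies $\varepsilon(\nabla e,\nabla v)+(Le,v)=-\varepsilon(\nabla y,\nabla v)$ for all $v\in H^1(\Omega)$ vanishing on $\Gamma$. Taking $v=(1-x_1)e$ and using (2.1), we find

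$$\varepsilon\int_\Omega(1-x_1)|\nabla e|^2+\frac12\int_\Omega b_1e^2\le\frac\varepsilon2\|y\|_{\Gamma_1}^2-\varepsilon\int_\Omega(1-x_1)\nabla y\cdot\nabla e+\varepsilon\int_\Omega e\,\partial_1y.$$

Hence $\|e\|\le C\varepsilon^{1/2}\|y\|_1$. The weight $x_1$ gives the same bound for $S_\varepsilon^*L^*p-p$. Since $\|S_\varepsilon\|\le C$, the result follows from Lemma 4.1 with $K^h=K$, $S=S_\varepsilon$ and $S'=S_\varepsilon^*$. ∎

For small $h$, integration by parts gives $B^s(v,v)\ge c\|v\|_{SD}^2$, and likewise for $B^a$. Define the projection $R^s$ onto $V^h$ by $B^s(R^sv,w)=B^s(v,w)$ for all $w\in V^h$, and define $R^a$ in the same way.

**Lemma 4.3.** *For small $h$ and $0\le\varepsilon\le h^2$, scheme (2.4) has a unique solution, and*

$$\|u-u_h\|+\|y-y_h\|_{SD}+\|p-p_h\|_{SD}\le C\big(h_U+\varepsilon^{1/2}+\|y-R^sy\|_{SD}+\|p-R^ap\|_{SD}\big).$$

*Proof.* By inverse inequalities, the terms of $A^s$ and $A^a$ containing $\Delta v$ are bounded on $V^h$ by $C\varepsilon h^{-3/2}\|v\|\|w\|_{SD}$, and $\varepsilon h^{-3/2}\le h^{1/2}$. So both forms are coercive. The solution operators $S^s,S^a$ of the first two equations of (2.4) are therefore uniformly bounded from $L^2$ to the $SD$ norm.

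In $A^s(v,w)-A^a(w,v)$ the Galerkin terms, the boundary terms and the terms $(\delta b\cdot\nabla v,b\cdot\nabla w)$ cancel. What remains is at most $Ch^{1/2}\|v\|_{SD}\|w\|_{SD}$ in modulus. Taking $v=S^sg$ and $w=S^av$ gives

$$(S^aS^sg,g)\ge\|S^sg\|^2-Ch^{1/2}\|g\|^2.$$

Thus Lemma 4.1 applies. Together with stability, it bounds the error by $C(h_U+\|y-S^sLy\|_{SD}+\|p-S^aL^*p\|_{SD})$.

On $\Gamma$, the derivative $\partial_nw$ is a combination of $b\cdot\nabla w$ and tangential derivatives. Freezing $b$ on each element and using inverse inequalities, we get $\|\partial_nw\|_\Gamma\le Ch^{-1}\|w\|_{SD}$ for $w\in V^h$. Consequently

$$|A^s(v,w)-B^s(v,w)|\le C\varepsilon h^{-1}\|v\|_1\|w\|_{SD}\qquad(v,w\in V^h).$$

As $y=0$ on $\Gamma_0$, it follows that $\|S^sLy-R^sy\|_{SD}\le C\varepsilon h^{-1}\|R^sy\|_1$. Comparison with an $H^1$-stable quasi-interpolant gives $\|R^sy\|_1\le C(\|y\|_1+h^{-1}\|y-R^sy\|)$. Since $\varepsilon h^{-1}\le\varepsilon^{1/2}$ and $\varepsilon h^{-2}\le1$, the state term has the stated bound. The co-state is treated in the same way. ∎

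The next lemma is used for both the upper and the lower estimates.

**Lemma 4.4.** *Let the meshes be transversal and $h$ small. For $v\in V^h$ and $g\in H^2(\Omega)$,*

$$\mathcal K_\Omega(v,h)\le C\big(h\|b\cdot\nabla v-g\|+h^3\|g\|_2+(h^3+h^{k+1})\|v\|\big). \tag{4.1}$$

*In particular, $\mathcal K_\Omega(v,h)\le Ch^{1/2}\|v\|_{SD}$.*

*Proof.* Let $F$ be the common face of $T^+$ and $T^-$. Extend $v|_{T^\pm}$ to polynomials $v^\pm$, and put $j_F=v^+-v^-$. Let $B_F$ be the ball of radius $(k+2)h$ about a point $x_F\in F$. Let $b_F$ be the quadratic Taylor polynomial of $b$ at $x_F$, and $g_F$ the best affine approximation of $g$ on $B_F\cap\Omega$.

The norms of the polynomials $b_F\cdot\nabla v^\pm-g_F$ on $T^\pm$ and on $B_F$ are equivalent. Subtracting these polynomials, we obtain

$$\|b_F\cdot\nabla j_F\|_{B_F}\le C\big(\|b\cdot\nabla v-g\|_{T^+\cup T^-}+h^2\|g\|_{2,B_F\cap\Omega}+h^2\|v\|_{T^+\cup T^-}\big). \tag{4.2}$$

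The polynomial $j_F$ vanishes on the hyperplane of $F$. Integration along the transversal direction $b(x_F)$ gives

$$\|j_F\|_{B_F}\le Ch\|b(x_F)\cdot\nabla j_F\|_{B_F}\le Ch\|b_F\cdot\nabla j_F\|_{B_F}+Ch\|j_F\|_{B_F}. \tag{4.3}$$

The last term is absorbed for small $h$.

Let $|z|\le h$. For almost every $x$, the segment carrying the stencil of $\Delta_z^{k+1}v(x)$ passes from element to element through a bounded number of faces. The difference annihilates the polynomial of the first element. So it is bounded by $C\sum\|j_F\|_{L^\infty(B_F)}$, with the sum over those faces. Squaring and integrating yields

$$\omega_{k+1}(v,h)_\Omega^2\le C\sum_F\|j_F\|_{B_F}^2.$$

Now (4.1) follows from (4.2), (4.3) and (2.5). For the last assertion take $g=0$. ∎

**Lemma 4.5.** *We always have $\|y-R^sy\|_{SD}\le C\ell^{3/2}$. If (3.8) holds, then*

$$\|y-R^sy\|_{SD}\le C(\ell^\sigma+h^{\sigma-1/4}),$$

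*and on transversal meshes the term $h^{\sigma-1/4}$ can be omitted. The same bounds hold for $p-R^ap$.*

*Proof.* It suffices to treat $y$, since the argument for $p$ only reverses the flow. Let $v$ and $b\cdot\nabla v$ be in $L^2$. Coercivity gives

$$\|v-R^sv\|_{SD}\le C\|v\|_{SD}+C\sup_{w\in V^h}\frac{|(Lv,w)|}{\|w\|_{SD}}. \tag{4.4}$$

We also have the trace inequality $\|v\|_\Gamma^2\le C\|v\|(\|v\|+\|b\cdot\nabla v\|)$. Therefore

$$\|v-R^sv\|_{SD}\le C\min\big\{\|v\|+\|b\cdot\nabla v\|,\ \ h^{-1/2}\|v\|+h^{1/2}\|b\cdot\nabla v\|,\ \ \ell^{k+1}\|v\|_{k+1}\big\}. \tag{4.5}$$

The first bound is immediate, and the second follows by integrating $(Lv,w)$ by parts. The third is the second applied to the interpolation error of $v$.

By (3.4), $Ly=g_1+g_2$ with $\|g_1\|+\ell^{k+1}\|g_2\|_{k+1}\le C\ell^{3/2}$. The inverse of $L$ with zero inflow values is an integration in $t$, so it is bounded on $L^2$ and on $H^{k+1}$. The first and third bounds in (4.5) now give the estimate $C\ell^{3/2}$.

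Next assume (3.8), and set $W=\eta^{1/2}M^\sigma$. In terms of the coefficients of $Ev$, the three bounds in (4.5) correspond to the multipliers

$$m_1=\eta,\qquad m_2=h^{-1/2}+h^{1/2}\eta,\qquad m_3=(\ell M)^{k+1}.$$

Split the expansion of $Y$ into three parts according to which multiplier is least. It remains to bound $\min_im_i/W$.

* If $M\le1/\ell$, then $m_3/W\le\ell^\sigma$.
* If $1/\ell<M\le1/h$, then $(m_1m_3)^{1/2}/W=(\ell M)^{(k+1)/2}M^{-\sigma}$. This is monotone in $M$, with the end values $\ell^\sigma$ and $h^{\sigma-1/4}$.
* If $M>1/h$, then $\min(m_1,m_2)\le h^{-1/4}\eta^{1/2}+h^{1/2}\eta\le2h^{\sigma-1/4}W$.

This proves the second estimate.

On transversal meshes we use a different splitting. If $M\le1/\ell$ or $m_3\le\eta^{1/2}$, then $m_3\le\ell^\sigma W$, and we use $m_3$. For the other indices,

$$M>1/\ell,\qquad\eta^{1/2}<(\ell M)^{k+1}. \tag{4.6}$$

If here $M=\eta$, then $M>1/h$ and $m_2\le2h^\sigma W$, and we use $m_2$.

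Let $Z$ be the remaining part of $Y$, on which (4.6) holds with $M=\xi$. We apply (4.4) to $v=Z/E$. By (3.8),

$$\|\eta^\kappa Z\|\le C\ell^\sigma,\qquad h^{1/2}\|\eta Z\|\le Ch^{1/2}\ell^{\sigma-1/2}\le C\ell^\sigma.$$

Since $\kappa>1/2$, the first norm controls the traces on $\Gamma$. Thus $\|v\|_{SD}\le C\ell^\sigma$.

For $w\in V^h$ we have $(Lv,w)=(\partial_tZ,\tilde w)_Q$, where $\tilde w$ is $w\circ X$ times a fixed smooth function. By Lemma 4.4, $\tilde w=w_1+w_2$ with

$$\|w_1\|\le Ch^{1/2}\|w\|_{SD},\qquad\|w_2\|_{k+1}\le C\ell^{-k-1}\|w\|_{SD}.$$

As $\partial_t$ commutes with $\Lambda_s$,

$$|(Lv,w)|\le C\big(h^{1/2}\|\eta Z\|+\|\eta(\ell\xi)^{-k-1}Z\|\big)\|w\|_{SD}\le C\ell^\sigma\|w\|_{SD}.$$

In the last step we used $\eta(\ell\xi)^{-k-1}\le\eta^{1/2}$, which is (4.6). ∎

Combining Theorem 3.5 with Lemmas 4.2, 4.3 and 4.5, we obtain the main upper estimate.

**Theorem 4.6.** *Under the assumptions of Section 2, let $h$ be small and $0\le\varepsilon\le h^2$. Then*

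$$\|u^\varepsilon-u_h\|+\|y^\varepsilon-y_h\|+\|p^\varepsilon-p_h\|\le C(h^r+h_U+\varepsilon^{1/2}) \tag{4.7}$$

*in each of the following cases:*

*(a) for all data, with $r=3\gamma/2$;*

*(b) for almost every target, with any $r<\min(2\gamma,7/4)$;*

*(c) for almost every target and transversal meshes, with any $r<2\gamma$.*

*The same bound holds for $\|y-y_h\|_{SD}+\|p-p_h\|_{SD}$. In (b) and (c) the constant depends on $\tau$ and $r$.*

**Remark 4.7.** Note that $2\gamma\le7/4$ for $k\le3$. Without constraints, (3.1) is linear with smooth coefficients. Then $y$ and $p$ are smooth, and (4.5) gives (4.7) with $r=k+1/2$.

In the situation of Theorem 3.6, Lemma 4.2 and weak compactness show that $\|p^\varepsilon\|_{2,D}\to\infty$ as $\varepsilon\to0$. So the norms in the classical estimates blow up even away from the boundary layers.

## 5. Lower error estimates

In this section $K=\{v\ge0\}$, $U^h=L^2(\Omega)$, the meshes are transversal, $h$ is small and $0\le\varepsilon\le h^2$.

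**Lemma 5.1.** *Let $D$ be a ball with $\bar D\subset\Omega\cap\{p<0\}$. For $h\le\rho\le1$,*

$$\mathcal K_D(p,\rho)\le C\|u-u_h\|+C(\rho/\ell)^{k+1}\big(\|p-p_h\|_{SD}+\ell^2\big). \tag{5.1}$$

*Proof.* By (3.4) there is $g$ with $\|b\cdot\nabla p-g\|+h^2\|g\|_2\le Ch^{3/2}$. Lemma 4.4 yields $\mathcal K_\Omega(p_h,h)\le Ch^{1/2}(\|p-p_h\|_{SD}+\ell^2)$. Hence

$$\mathcal K_\Omega(p_h,\rho)\le(\rho/h)^{k+1}\mathcal K_\Omega(p_h,h)\le C(\rho/\ell)^{k+1}\big(\|p-p_h\|_{SD}+\ell^2\big).$$

On $D$ we have $p\le-c$ and $u_h=\max(0,-p_h/\alpha)$. Thus $\alpha|u-u_h|\ge\min(|p-p_h|,c)$. Since $p$ is bounded, it follows that

$$|\Delta_z^{k+1}p|\le|\Delta_z^{k+1}p_h|+C\sum|u-u_h|,$$

where the sum runs over the points of the stencil. Take $L^2$ norms and use (2.5), noting that $\rho^{k+1}\le(\rho/\ell)^{k+1}\ell^2$. ∎

**Theorem 5.2.** *Under the assumptions of this section the following statements hold.*

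*(a) For any $\Omega$, $b$, $a$ and $\alpha$ as in Section 2, there are smooth $f,y_d$ and constants $c,c'>0$ such that*

$$\|u^\varepsilon-u_h\|\ge ch^{3\gamma/2}\qquad\text{for all small }h\text{ and }0\le\varepsilon\le c'h^{3\gamma}.$$

*(b) Let $k\ge2$. For almost every target whose active set has an island, and for any sequence with $h_j\asymp2^{-j}$ and $0\le\varepsilon_j\le h_j^4$,*

$$\limsup_{j\to\infty}h_j^{-r}\|u^{\varepsilon_j}-u_{h_j}\|=\infty\qquad\text{for every }r>2\gamma.$$

*(c) Let $k=1$. For almost every target whose active set has an island, $h^{-3/2}\|p-p_h\|_{SD}\to\infty$ as $h\to0$.*

*Proof.* (a) Example 6.1 below provides smooth data and a ball $D$ as in Lemma 5.1 such that

$$\mathcal K_D(p,\rho)\ge c\rho^{3/2}\qquad\text{for all small }\rho. \tag{5.2}$$

If $\varepsilon\le\ell^3$, then $\|p-p_h\|_{SD}\le C\ell^{3/2}$ by Theorem 4.6(a). With $\rho=\theta\ell\ge h$, inequality (5.1) gives

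$$c\theta^{3/2}\ell^{3/2}\le C\|u-u_h\|+C\theta^{k+1}\ell^{3/2}.$$

Since $k+1>3/2$, a small fixed $\theta$ gives $\|u-u_h\|\ge c\ell^{3/2}$ for all small $h$. By Lemma 4.2 we may replace $u$ by $u^\varepsilon$ if $c'$ is small.

(b) Take a target for which Theorems 3.5 and 3.6 apply, and the ball $D$ of Theorem 3.6. Suppose that the upper limit is finite for some $r>2\gamma$. We may assume that $r<2$. By Lemma 4.2, $\|u-u_h\|\le C\ell^{r'}$ along the sequence, where $r'=r/\gamma>2$.

Choose $\theta>0$ with $r'>2(1+\theta)$ and $(1+\theta)\gamma\le1$. Since $k+1>2$, there is $\sigma<2$ with $\sigma+\theta(k+1)>2(1+\theta)$. Theorem 4.6(c) gives $\|p-p_h\|_{SD}\le C\ell^\sigma$. With $\rho=\ell^{1+\theta}$, inequality (5.1) then yields

$$\mathcal K_D(p,\rho)\le C\big(\ell^{r'}+\ell^{\sigma+\theta(k+1)}\big)\le C\rho^\nu,\qquad2<\nu<k+1.$$

Consecutive values of $\rho$ have bounded ratios, so this holds for all small $\rho$. Thus $p\in B^\nu_{2,\infty}(D)\subset H^2(D)$, contrary to Theorem 3.6.

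(c) Here $\ell^2=h^{3/2}$. Suppose that $\|p-p_h\|_{SD}\le C\ell^2$ along a sequence $h\to0$. Then $\|u-u_h\|\to0$. Passing to the limit in (5.1) gives $\mathcal K_D^2(p,\rho)\le C\rho^2$ for all $\rho\le1$. By weak compactness $p\in H^2(D)$, again contrary to Theorem 3.6. ∎

## 6. Examples

The first example completes the proof of Theorem 5.2(a). The other two show that the remaining hypotheses can be met.

**Example 6.1 (a free boundary along the flow).** Let $K=\{v\ge0\}$ and fix $s^0\in G$. Let $p_0=p_0(t)\le0$ be smooth, with $p_0(1/4)<0$ and $p_0=0$ on $[1/2,1]$. In flow coordinates, set

$$y_d=-L^*p_0,\qquad f=p_0/\alpha+(s_1-s_1^0).$$

Without the last term of $f$, the solution of (2.2) would be $y=0$, $p=p_0$. So this is the solution on the streamlines with $s_1=s_1^0$. On those with $s_1=s_1^0+z$, $z>0$, Lemma 3.1(ii) gives $p-p_0\ge cz(1-t)$.

By (3.5), $\zeta_z\ge cz(1-t)$ for $s_1=s_1^0$ and $t\ge1/2$. Then (3.7) gives $\Delta_z^2p\ge cz-Cz^2$ for $s_1=s_1^0$ and $t\le1/2$. A DC function has one-sided derivatives. Hence $\partial_{s_1}p$ has a jump $J(t,s')\ge c$ across this surface.

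Let $D$ be a small ball about $X(1/4,s^0)$, so that $p<0$ on $\bar D$. For differences in the direction $s_1$ and each $\theta\in\mathbb R$,

$$\rho^{-1}\Delta_\rho^{k+1}p(t,s_1^0+\rho\theta,s')\to J(t,s')\,\Delta_1^{k+1}\max(\theta,0)\qquad(\rho\to0).$$

The last factor is continuous in $\theta$ and not identically zero. By Fatou's lemma, the $L^2$ norm of $\Delta_\rho^{k+1}p$ over a smaller neighbourhood of $(1/4,s^0)$ is at least $c\rho^{3/2}$ for small $\rho$. This norm is at most $C\mathcal K_D(p,\rho)$, because $X$ is smooth. This proves (5.2).

**Example 6.2 (islands).** Let $K=\{v\ge0\}$. By Lemma 3.1(i), $p$ depends Lipschitz continuously on $(f,y_d)$ in the maximum norm. So having an island is an open condition on the data.

To see that it occurs, take any smooth $p$ that vanishes on $\Gamma_1$ and has an island. It solves (2.2) with $y=0$, $y_d=-L^*p$ and $f=-\max(0,-p/\alpha)$. Replace $f$ by a sufficiently close smooth function. The island persists, and it does so for all small $\tau$ in (2.3).

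**Example 6.3 (transversal meshes).** Let $\Omega=(0,1)^2$, and fix an integer $J>2\max|b_2/b_1|$. On the line $x_1=i/(JN)$, place vertices at $x_2=j/N$ if $i$ is even. If $i$ is odd, place them at $x_2=0$, $x_2=1$ and $x_2=(j+\frac12)/N$. Join neighbouring lines by a zigzag. All interior edges are vertical or have slope $\pm J/2$, so these meshes are transversal for all $N$.

## 7. Discussions

For transport through a duct, the control constraints alone limit the order of the streamline diffusion method. A part of the free boundary that runs along the flow can produce a kink in the co-state, and Theorem 3.3 shows that nothing worse occurs for smooth data. The boundary of an island necessarily touches the flow somewhere, and for almost every target this excludes $H^2$ regularity. On transversal meshes the method resolves these singularities at the scale $h^\gamma$, which gives the exponents $3\gamma/2$ and $2\gamma$.

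Several questions remain open. For $k=1$ and almost every target, our lower bound is in the streamline diffusion norm, and we have not excluded a higher order in $L^2$. For $k\ge4$ on arbitrary meshes, a gap remains between $7/4$ and $2\gamma$. We have kept $\alpha$ fixed, and we have not treated $\varepsilon>h^2$, closed streamlines, or corners inside the inflow boundary. Finally, the lower bounds do not apply to meshes that are aligned with the flow and refined along the streamlines tangent to the free boundary. They suggest that an adaptive method must find these streamlines as well as the free boundary itself.
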